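\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Zon}{Z_{\mathrm{on}}}
\newcommand{\Zoff}{Z_{\mathrm{off}}}

\begin{document}
\title{The Optimal Prophet Inequality for Packing Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A decision maker chooses a point of a packing polyhedron in $\R^n$, fixing its coordinates as independent requests arrive. We prove that she can always earn a fraction $1/(e\ln n+6)$ of the prophet's value, however many constraints there are. The same holds for every downward-closed convex set, even one that depends on the realized requests. The order $1/\log n$ is best possible when each request concerns one coordinate. When a request may concern several coordinates, the constant $e$ is best possible too. For indivisible selections the optimal order is known to be $\log\log n/\log^2 n$, so divisibility strictly helps. The guarantee rests on a new property of reduced forms: the realized interim allocations of any feasible rule, divided by $O(\log n)$, are feasible ex post with high probability. The method also gives a dimension-free prophet inequality for suitably curved feasible sets.

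\section{Introduction}

A prophet inequality measures what is lost by having to act before all information is in. In the original one \citep{ks}, a single prize is chosen from a sequence of independent offers, and the best stopping rule earns at least half as much as a prophet who sees the whole sequence.

\citet{bpv} study a general form of this problem for divisible resources. Service levels $\bx\ge0$ must satisfy a system $A\bx\le b$ with non-negative coefficients. Each level is fixed at the moment its marginal reward is revealed. Their method is to compute the prophet's interim allocation, which is the expected service a request receives given its own reward, and to show that a multiple of it can be delivered on-line. They give the factor $\frac12$ for polymatroids, including those that depend on the rewards. For a general polyhedron with $K$ constraints and $n$ variables, their factors are $\frac1{K+1}$ and $\frac1n$.

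This leaves open the basic question about the model. What fraction of the prophet's value can be guaranteed on an \emph{arbitrary} packing polyhedron, and does scaling the interim allocation attain it? Since $K$ may be exponential in $n$ or larger, one cannot hope to answer it by treating the constraints one at a time.

We answer both parts. Our results are the following.
\begin{itemize}
\item[(i)] A $\frac{1}{e\ln n+6}$-prophet inequality for every downward-closed convex set in $\R^n_+$, attained by scaling the interim allocation (Theorem \ref{thm:main}). The set may depend on the realized requests, a request may concern several coordinates, and an adversary may choose the arrival order.
\item[(ii)] An explicit polytope with one coordinate per request on which no policy earns more than $\frac{8}{\log_2 n}$ of the prophet's value (Theorem \ref{thm:scalar}). Hence the optimal factor in the model of \citet{bpv} is $\Theta(1/\log n)$.
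\item[(iii)] Polytopes with several coordinates per request on which no policy earns more than $\frac{1+o(1)}{e\ln n}$ (Theorem \ref{thm:vector}). Hence (i) is optimal including its leading constant.
\item[(iv)] A factor independent of $n$ when the feasible set and its anti-blocker are both $s$-convex for some $s>1$, with the optimal order of dependence on $s$ (Theorem \ref{thm:curved}).
\end{itemize}

The main step is Theorem \ref{thm:tail}. Suppose each request is handed its interim allocation, without regard to the other requests. We show that the resulting vector violates some constraint by more than a factor $\lambda>e$ with probability at most $ne^{-\lambda/e}$. This is what a union bound would give if there were only $n$ constraints. To prove it, we test the constraint that is violated at the true profile against the prophet's allocation at a second profile, in which almost all requests have been drawn afresh. A reverse hypercontractive inequality shows that the two cannot avoid each other.

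\textit{Literature Review.} The factor $\frac12$ was extended to matroids by \citet{kw} and to polymatroids by \citet{dkpoly}. \citet{oss} obtain it for divisible items with separate supply constraints and concave valuations with diminishing returns. The reduced-form approach of \citet{bpv} builds on \citet{ev}.

The closest work concerns indivisible selection from an arbitrary downward-closed family. \citet{rub} showed that the loss is $O(\log^2n)$. \citet{rs} showed that this is tight up to powers of $\log\log n$, and \citet{zhang} determined the order to be $\log^2n/\log\log n$. Zhang's guarantee carries over to our problem when the polyhedron has $0$--$1$ vertices. To our knowledge, nothing better was known even in that case. Hardness results do not carry over automatically, because a fractional policy has more freedom. The disjoint-groups example of \citet{bik} does carry over, and gives a loss of $\Omega(\log n/\log\log n)$. Results (i) and (ii) improve both bounds and close the gap between them.

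Reverse hypercontractivity is due to \citet{borell}, and \citet{mos} extended it to arbitrary product spaces. We need a better exponent than their general inequality provides, and prove it in Lemma \ref{lem:rh}. Our use of noise to control first-order terms at a cost of $\log n$ is in the spirit of Pisier's estimate for the Rademacher projection \citep[Chapter 2]{pisier}. The polytope in (ii) comes from alternately nested norms, a device used by \citet{bourgain} and \citet{qiu} in the study of martingale inequalities. Ordering a hard instance so that the most consequential decisions come last is an idea of \citet{rs}, and prefixes of binary labels appear in a different construction of \citet{zhang}.

\section{Model}\label{sec:model}

There are $N$ requests, which arrive in the order $1,\dots,N$. Request $i$ concerns a non-empty block $C_i$ of coordinates, and the blocks partition $[n]=\{1,\dots,n\}$. On arrival, request $i$ reveals a type $t_i$, which determines a marginal reward $r_c(t_i)\ge0$ for each $c\in C_i$. Types are independent and have known distributions with finite support. We write $\bt=(t_1,\dots,t_N)$ and $\bt^i=(t_1,\dots,t_i)$, and $\bt_{-i}$ for the profile without $t_i$. The vector of all rewards is $\br(\bt)$. Requests are \textbf{scalar} if every block is a single coordinate and the type is the reward. This is the case in \citet{bpv}.

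A \textbf{packing set} is a non-empty compact convex set $P\subseteq\R^n_+$ such that $0\le\bx'\le\bx\in P$ implies $\bx'\in P$. For $S\subseteq[N]$, let $\bx^S$ be the vector obtained from $\bx$ by setting the blocks outside $S$ to zero. An \textbf{on-line packing set} assigns a packing set $P(\bt)$ to each profile in such a way that
\begin{equation}\label{eq:local}
\bx\in P(\bt')\ \text{ and }\ t_i=t_i'\ \text{ for all } i\in S
\quad\Longrightarrow\quad \bx^S\in P(\bt).
\end{equation}
In words, what can be given to a group of requests, when nobody else is served, depends only on the types in that group. The set is \textbf{static} if it does not depend on $\bt$.

\begin{example}
Every static packing set satisfies \eqref{eq:local}. So does a bounded polyhedron $\{\bx\ge0: A\bx\le b\}$ with non-negative data whose columns in $C_i$ depend on $t_i$. So does an on-line polymatroid of \citet{bpv}, which is given by constraints $\sum_{i\in I}x_i\le g(I,\bt)$ where $g$ is non-decreasing in $I$ and depends only on the types in $I$. Intersections and Minkowski sums preserve \eqref{eq:local}.
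\end{example}

An \textbf{ex-post allocation} is a map $\bw$ with $\bw(\bt)\in P(\bt)$ for all $\bt$. Its value is $\E[\br(\bt)\cdot\bw(\bt)]$. It is \textbf{on-line} if its $i^{th}$ block depends only on $\bt^i$, for each $i$. The prophet's value $\Zoff$ is the largest value of an ex-post allocation, and $\Zon$ is the largest value of an on-line one. By convexity, randomized policies do no better.

The \textbf{interim allocation} of $\bw$ is
\[
W_c(t_i)=\E_{\bt_{-i}}[w_c(t_i,\bt_{-i})]\qquad\forall c\in C_i,\ \forall i\in[N].
\]
We collect the realized interim allocations in a vector $\bW(\bt)\in\R^n_+$. This vector has independent blocks, and it need not lie in $P(\bt)$. We call $\alpha\bW$ \textbf{implementable} if some on-line allocation has interim allocation at least $\alpha W_c(t_i)$ for all $i$, $c\in C_i$ and $t_i$. When $\bw$ is the prophet's allocation, this implies $\Zon\ge\alpha\Zoff$.

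The first lemma reduces implementability to a tail bound. It is a scale-and-accept argument of the kind used in on-line contention resolution \citep{fsz}.

\begin{lemma}\label{lem:scale}
Let $\bW$ be the interim allocation of an ex-post allocation $\bw$, and let $\lambda>0$. If $\Pr[\bW(\bt)\notin\lambda P(\bt)]\le\beta$, then $\frac{1-\beta}{\lambda+1}\bW$ is implementable.
\end{lemma}
\begin{proof}
Say that request $i$ passes if $\bW(\bt)^{[i-1]}\in\lambda P(\bt)$. Give it $W_c(t_i)/(\lambda+1)$ in each coordinate $c\in C_i$ if it passes, and nothing otherwise. By \eqref{eq:local}, passing depends only on $\bt^{i-1}$, so the rule is on-line and passing is independent of $t_i$. The request passes whenever $\bW(\bt)\in\lambda P(\bt)$. Its interim allocation is therefore at least $\frac{1-\beta}{\lambda+1}W_c(t_i)$.

It remains to check feasibility. The requests that pass form an initial segment $[k]$ with $k\ge1$, and $\bW(\bt)^{[k-1]}\in\lambda P(\bt)$. The vector $\bW(\bt)^{\{k\}}$ is an average of the vectors $\bw(t_k,\bt'_{-k})^{\{k\}}$, all of which lie in $P(\bt)$ by \eqref{eq:local}. By convexity, $\bW(\bt)^{[k]}\in(\lambda+1)P(\bt)$.
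\end{proof}

The second lemma is our tool for bounding $\Zon$ from above. It is weak duality for the on-line linear program, and is a form of the non-anticipativity duality of \citet{dk}.

\begin{lemma}\label{lem:dual}
Let $P$ be static. Suppose $\by(\bt)\in\R^n_+$ satisfies $\by(\bt)\cdot\bx\le1$ for all $\bt$ and all $\bx\in P$. If $\E[y_c(\bt)\mid\bt^i]=r_c(t_i)$ for all $i$ and $c\in C_i$, then $\Zon\le1$.
\end{lemma}
\begin{proof}
If $\bq$ is on-line and $c\in C_i$, then $q_c$ is a function of $\bt^i$, so $\E[r_cq_c]=\E[y_cq_c]$. Summing over $c$ gives $\E[\br\cdot\bq]=\E[\by\cdot\bq]\le1$.
\end{proof}

\subsection{Resampling}

Fix $\rho\in(0,1)$. Draw a profile $\bt$, and form a set $S$ by including each request independently with probability $\rho$. Put $t_i'=t_i$ for $i\in S$, and draw $t_i'$ afresh for $i\notin S$. We call $\bt'$ a \textbf{$\rho$-resampling} of $\bt$. For a function $f\ge0$ and $p>0$, write $\|f\|_p=(\E f^p)^{1/p}$.

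For uniform bits, the next inequality is a case of the theorem of \citet{borell}. For general distributions, Corollary 1.11 of \citet{mos} gives it with $p=1-\sqrt\rho$, which would lead to $\log^2n$ in place of $\log n$ below.

\begin{lemma}\label{lem:rh}
Let $\bt'$ be a $\rho$-resampling of $\bt$, and let $p=1-\rho$. For all $f,g\ge0$,
\[
\E[f(\bt')g(\bt)]\ge\|f\|_p\,\|g\|_p .
\]
\end{lemma}
\begin{proof}
For $x\ge0$ let $\psi(x)=x-1-(x^p-1)/p$. This function is convex and non-negative, with $\psi(1)=0$ and $\psi'(x)=1-x^{-\rho}$. We first show that
\begin{equation}\label{eq:point}
\psi(a)+\psi(b)+\rho(a-1)(b-1)\ge0\qquad\forall a,b\ge0.
\end{equation}
This is clear unless $a-1$ and $b-1$ have opposite signs. By symmetry and continuity, we may take $a=1+u$ and $b=1-v$ with $u>0$ and $0<v<1$. The concave function $u\mapsto\rho uv-\psi(1+u)$ is maximized at $u=(1-\rho v)^{-1/\rho}-1$. Call its maximum $\varphi(v)$. Then $\varphi(0)=0$, and
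\begin{align*}
\varphi'(v)&=\rho\big[(1-\rho v)^{-1/\rho}-1\big]=\rho\sum_{k\ge1}\frac{v^k}{k!}\prod_{j=1}^{k-1}(1+j\rho),\\
\frac{d}{dv}\psi(1-v)&=(1-v)^{-\rho}-1=\rho\sum_{k\ge1}\frac{v^k}{k!}\prod_{j=1}^{k-1}(j+\rho).
\end{align*}
Since $1+j\rho\le j+\rho$ for $j\ge1$, we get $\varphi(v)\le\psi(1-v)$, which proves \eqref{eq:point}.

Now let $N=1$. We may assume that neither function is identically zero, and normalize so that $\E f^p=\E g^p=1$. Then $\E f-1=\E\psi(f)\ge0$, and likewise for $g$. Hence
\begin{align*}
\E[f(t')g(t)]&=p\,\E f\,\E g+\rho\,\E[fg]\\
&=1+p(\E f-1)(\E g-1)+\E\big[\psi(f)+\psi(g)+\rho(f-1)(g-1)\big]\ge1 .
\end{align*}

For $N>1$, condition on $(t_1,t_1')$ and apply the induction hypothesis to the other types. This gives the lower bound $\E[F(t_1')G(t_1)]$, where $F(t_1')=\|f(t_1',\cdot)\|_p$ and $G(t_1)=\|g(t_1,\cdot)\|_p$. By the case $N=1$, it is at least $\|F\|_p\|G\|_p=\|f\|_p\|g\|_p$.
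\end{proof}

\begin{thrm}\label{thm:tail}
Let $\bW$ be the interim allocation of any ex-post allocation $\bw$ for an on-line packing set in $\R^n_+$. For every $\lambda>e$,
\[
\Pr[\bW(\bt)\notin\lambda P(\bt)]\le\frac{en}{\lambda}\,e^{-\lambda/e}.
\]
\end{thrm}
\begin{proof}
Let $B$ be the set of profiles with $\bW(\bt)\notin\lambda P(\bt)$, and assume $\beta=\Pr[B]>0$. For $\bt\in B$, separation gives a vector $\bz$ with $\bz\cdot\bW(\bt)>\lambda\max_{\bx\in P(\bt)}\bz\cdot\bx$. Replace $\bz$ by its positive part. The left side does not decrease, and the right side is unchanged because $P(\bt)$ is downward closed. After rescaling we obtain $\by(\bt)\ge0$ with
\[
\by(\bt)\cdot\bW(\bt)=\lambda,\qquad \by(\bt)\cdot\bx\le1\quad\forall\bx\in P(\bt).
\]
Put $\by(\bt)=0$ for $\bt\notin B$. For $c\in C_i$, let $Y_c(t_i)=\E_{\bt_{-i}}[y_c(t_i,\bt_{-i})]$. Then
\begin{equation}\label{eq:pair}
\sum_{c\in[n]}\E[W_cY_c]=\E[\by(\bt)\cdot\bW(\bt)]=\lambda\beta .
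\end{equation}
If $\bt$ and $\bt'$ agree on a set $S$, then $\bw(\bt')^S\in P(\bt)$ by \eqref{eq:local}, and so
\begin{equation}\label{eq:cross}
\sum_{i\in S}\sum_{c\in C_i}w_c(\bt')\,y_c(\bt)\le\one\{\bt\in B\}.
\end{equation}

Let $\rho=e/\lambda$ and $p=1-\rho$. Take the expectation of \eqref{eq:cross} under $\rho$-resampling. In the $i^{th}$ term, condition on the event $i\in S$ and on $t_i$, and apply Lemma \ref{lem:rh} to the other types. This gives
\begin{equation}\label{eq:afterrh}
\beta\ge\rho\sum_{i\in[N]}\sum_{c\in C_i}\E_{t_i}\Big[\|w_c(t_i,\cdot)\|_p\,\|y_c(t_i,\cdot)\|_p\Big].
\end{equation}
Fix $i$, $c\in C_i$ and $t_i$. Let $X=w_c(t_i,\bt''_{-i})\,y_c(t_i,\bt_{-i})$, where $\bt''_{-i}$ is an independent copy of $\bt_{-i}$. By \eqref{eq:cross} with $S=\{i\}$, we have $0\le X\le1$. Therefore
\[
\|w_c(t_i,\cdot)\|_p\,\|y_c(t_i,\cdot)\|_p=(\E X^p)^{1/p}\ge(\E X)^{1/p}=\big(W_c(t_i)Y_c(t_i)\big)^{1/p}.
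\]
Substitute this in \eqref{eq:afterrh}. Since $x\mapsto x^{1/p}$ is convex, Jensen's inequality and \eqref{eq:pair} give
\[
\beta\ge\rho\sum_{c\in[n]}\E\big[(W_cY_c)^{1/p}\big]\ge\rho n\Big(\frac{\lambda\beta}{n}\Big)^{1/p}.
\]
With $\theta=\beta/(\rho n)$, this says $\theta^{1-\rho}\ge\lambda\rho\,\theta=e\theta$. Hence $\theta\le e^{-1/\rho}$, which is the claim.
\end{proof}

It is essential that $\bW$ comes from an ex-post allocation. The ex-ante condition $\E[\bW(\bt)]\in P$ would not suffice. For example, split the coordinates into $\sqrt n$ equal groups, and let $P$ require that the group maxima sum to at most one. A vector of independent Bernoulli$(1/\sqrt n)$ entries has its mean in $P$, but it typically lies in $\lambda P$ only when $\lambda=\Omega(\sqrt n)$.

\section{Applications}

We first derive the general prophet inequality. We then show that its order and its leading constant are optimal, and end with a class of sets for which the logarithm disappears.

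\subsection{Any Number of Constraints}

\begin{thrm}\label{thm:main}
For every on-line packing set in $\R^n_+$ and every ex-post allocation, the scaled interim allocation $\bW/(e\ln n+6)$ is implementable. In particular,
\[
\Zon\ge\frac{\Zoff}{e\ln n+6}.
\]
\end{thrm}
\begin{proof}
If $n=1$, every ex-post allocation is on-line. Otherwise let $\lambda=e(\ln n+1)>3$. By Theorem \ref{thm:tail}, Lemma \ref{lem:scale} applies with $\beta=1/\lambda$. The resulting factor is
\[
\frac{\lambda-1}{\lambda(\lambda+1)}\ge\frac1{\lambda+3}\ge\frac1{e\ln n+6}.\qedhere
\]
\end{proof}

The policy does not need to know the arrival order. Apply the test of Lemma \ref{lem:scale} to whichever requests have already arrived. Request $i$ then passes whenever $\bW(\bt)^{[N]\setminus\{i\}}\in\lambda P(\bt)$. This event is independent of $t_i$ and has probability at least $1-\beta$. So the guarantee holds even if an adversary picks the order after seeing all the types.

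Nor need rewards be linear. Suppose request $i$ earns a non-negative concave function of its block, determined by $t_i$. By Jensen's inequality, its interim allocation is worth at least its expected reward under $\bw$ given $t_i$. By concavity, dividing that allocation by $\lambda+1$ loses at most a factor $\lambda+1$. The same prophet inequality follows.

\subsection{Minkowski Sums and Convex Hulls}\label{sec:tree}

\citet{bpv} observe that Minkowski sums preserve prophet inequalities. We show that alternating them with convex hulls already produces the worst possible order.

Fix $D\ge1$. A \emph{node} of depth $h\in\{0,\dots,D\}$ is a pair $(a,b)$ of binary strings of length $h$. Its children are the four nodes $(a\xi,b\eta)$ with $\xi,\eta\in\{0,1\}$. The coordinates are the $4^D$ nodes of depth $D$, which we call leaves. Given $\bx\ge0$, put $\nu(c)=x_c$ at each leaf $c$, and at every other node put
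\begin{equation}\label{eq:nu}
\nu(a,b)=\sum_{\xi\in\{0,1\}}\ \max_{\eta\in\{0,1\}}\nu(a\xi,b\eta).
\end{equation}
Let $P_D$ be the set of $\bx\ge0$ for which $\nu\le1$ at the root. Equivalently, $P_0=[0,1]$, and $P_D$ is the convex hull of two Minkowski sums $P_{D-1}+P_{D-1}$, with the four copies on disjoint coordinates. It is a packing polytope with $0$--$1$ vertices.

\begin{thrm}\label{thm:scalar}
There is an instance on $P_D$ with scalar requests, each taking at most two values, for which $\Zon\le1$ and $\Zoff\ge1+D/4$. Hence, for every $n\ge2$, no factor above $8/\log_2n$ holds for all static packing polytopes in $\R^n_+$ with scalar requests.
\end{thrm}
\begin{proof}
Call a node a \emph{station} if it is the root or its two strings end in different bits. There are $4^h/2$ stations of depth $h\ge1$. Every node can be written in exactly one way as $(az,bz)$, where $(a,b)$ is a station and $z$ is a possibly empty string. The \emph{group} of a station $u=(a,b)$ of depth $h$ consists of the $m_u=2^{D-h}$ leaves $(az,bz)$. The groups partition the leaves.

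The groups arrive one after another, in decreasing order of depth, each in a fixed internal order. The $k^{th}$ member of a group is \emph{active} with probability $1/k$, independently of everything else. Its reward is $k/2^D$ if it is active, and $0$ otherwise.

The first member of a group is always active. Define the \emph{label} $\ell_u(\bt)\in\{0,1\}^{D-h}$ to be the suffix $z$ of the last active member of the group of $u$. No member after the $k^{th}$ is active with probability $\prod_{j=k+1}^{m_u}(1-1/j)=k/m_u$. Thus each member is the last active one with probability $1/m_u$. It follows that all bits of all labels are independent and uniform.

A profile $\bt$ assigns a bit $\sigma_{\bt}(v)$ to each non-leaf node $v$: if $v=(az,bz)$ with station $u=(a,b)$, then $\sigma_{\bt}(v)$ is bit number $|z|+1$ of $\ell_u(\bt)$. Let $\bw(\bt)$ be the indicator vector of the leaves that can be reached from the root if, at each node $v$, the bit appended to the \emph{first} string must be $\sigma_{\bt}(v)$. Define $\by(\bt)$ in the same way with the \emph{second} string. In \eqref{eq:nu}, the vector $\bw(\bt)$ leaves only one value of $\xi$ with a non-zero term, so $\bw(\bt)\in P_D$ by induction from the leaves. The number $\by(\bt)\cdot\bx$ is what \eqref{eq:nu} gives at the root when each maximum is replaced by its term $\eta=\sigma_{\bt}(v)$. Hence $\by(\bt)\cdot\bx\le1$ on $P_D$.

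Let $c=(az,bz)$ be the $k^{th}$ member of the group of a station $u=(a,b)$ of depth $h$. Then
\[
w_c(\bt)=\one\{\bt\in A_u\}\,\one\{\ell_u(\bt)=z\},\qquad
y_c(\bt)=\one\{\bt\in B_u\}\,\one\{\ell_u(\bt)=z\},
\]
where each of the events $A_u$ and $B_u$ prescribes $\sigma_{\bt}$ at the $h$ proper ancestors of $u$. These are $h$ distinct bits of labels of stations of depth less than $h$. So $A_u$ and $B_u$ have probability $2^{-h}$, and they depend only on groups that arrive after the group of $u$. Given the history up to and including $c$, the expectation of $y_c$ is therefore
\[
\one\{c\text{ is active}\}\cdot\frac{k}{m_u}\cdot2^{-h}=r_c .
\]
Lemma \ref{lem:dual} gives $\Zon\le1$.

Under $\bw$, the group of $u$ earns
\[
2^{-h}\cdot\frac1{m_u}\sum_{k=1}^{m_u}\frac{k}{2^D}=4^{-h}\cdot\frac{1+2^{h-D}}{2}
\]
in expectation. Summing over the stations,
\[
\Zoff\ge\frac{1+2^{-D}}2+\sum_{h=1}^D\frac{1+2^{h-D}}4=1+\frac D4 .
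\]
The last statement of the theorem is trivial for $n<4$. Otherwise take $D=\lfloor\log_4n\rfloor$ and add coordinates with zero reward.
\end{proof}

\subsection{Multi-dimensional Requests}

We now show that the constant $e$ in Theorem \ref{thm:main} cannot be lowered. In the instance we build, the inner product $\by(\bt)\cdot\bw(\bt')$ has one term for each request on which $\bt$ and $\bt'$ agree, and each later agreement discounts that term. The next lemma chooses the discounts so that no set of agreements does much better than a random set of the best density. Throughout this subsection, $o(1)$ refers to $L\to\infty$.

\begin{lemma}\label{lem:weights}
Let $L\ge4$ be an integer and $N=L^4$. There are numbers $\gamma_{ij}\in[0,1/L]$, for $1\le i<j\le N$, with $\sum_{j>i}\gamma_{ij}\le L$ for all $i$, such that for every $S\subseteq[N]$,
\[
\sum_{i\in S}\exp\Big(-\sum_{j\in S,\,j>i}\gamma_{ij}\Big)\le
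e^{1/L}\Big(1+\frac1L\Big)\Big(\frac1e+\frac1{\ln L}\Big)L^3 .
\]
\end{lemma}
\begin{proof}
Let $\ell$ be random with density $1/(\ell\ln L)$ on $[L^2,L^3]$, and define
\[
\gamma_{ij}=\E_\ell\Big[\frac L\ell\cdot\text{length}\big((j-1,j]\cap(i,i+\ell]\big)\Big].
\]
The bounds on the entries and on the row sums are immediate. Given $S$, let $\chi$ be the indicator function of $\bigcup_{i\in S}(i-1,i]$, and put
\[
u(x,\ell)=\frac L\ell\int_x^{x+\ell}\chi(z)\,dz .
\]
Then $\sum_{j\in S,\,j>i}\gamma_{ij}=\E_\ell[u(i,\ell)]$. Also $u(x,\ell)\le u(i,\ell)+1/L$ for $x\in(i-1,i]$. By Jensen's inequality, the sum in the statement is at most
\begin{equation}\label{eq:cont}
e^{1/L}\,\E_\ell\int_\R\chi(x)\,e^{-u(x,\ell)}\,dx .
\end{equation}

The function $u$ is Lipschitz on $\R\times[L^2,L^3]$ and vanishes unless $x\in[-L^3,N]$. Almost everywhere, $\ell\,\partial_\ell u=L\chi(x+\ell)-u$ and $\ell\,\partial_xu=L\chi(x+\ell)-L\chi(x)$. Hence
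\[
L\chi(x)=u+\ell\,\partial_\ell u-\ell\,\partial_xu .
\]
Multiply by $e^{-u}$ and integrate over $x$. The last term integrates to zero, because $e^{-u}\partial_xu$ is the derivative of the compactly supported function $1-e^{-u}$. Let $\Phi(\ell)=\int_\R(1-e^{-u(x,\ell)})\,dx$, which lies in $[0,N+L^3]$. Averaging over $\ell$ and using $ue^{-u}\le1/e$, we get
\begin{align*}
L\,\E_\ell\int_\R\chi\,e^{-u}\,dx&=\E_\ell\int_\R ue^{-u}\,dx+\frac{\Phi(L^3)-\Phi(L^2)}{\ln L}\\
&\le(N+L^3)\Big(\frac1e+\frac1{\ln L}\Big).
\end{align*}
Substituting in \eqref{eq:cont} completes the proof.
\end{proof}

\begin{thrm}\label{thm:vector}
As $n\to\infty$, there are instances on static packing polytopes in $\R^n_+$ with $\Zon\le1$ and $\Zoff\ge(e-o(1))\ln n$.
\end{thrm}
\begin{proof}
Take $L$ large, and take $N$ and $\gamma_{ij}$ from Lemma \ref{lem:weights}. Let each type be uniform on $[m]$, where $m=2L^2$. A \emph{pattern} for request $i$ is a list $\sigma=(\sigma_j)_{j>i}$ of functions $\sigma_j:[m]\to\{-1,1\}$, each of which sums to zero. Put $H=\exp(L/2+L^{2/3})$ and
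\[
F_{i,\sigma}(\bt)=\prod_{j>i}\big(1+\sqrt{\gamma_{ij}}\,\sigma_j(t_j)\big),\qquad
f_{i,\sigma}=F_{i,\sigma}\,\one\{F_{i,\sigma}\le H\}.
\]
These functions are non-negative and depend only on the types after $i$.

\textbf{Step 1 (truncation loses little).} We have $\E F_{i,\sigma}=1$. Under the probability measure with density $F_{i,\sigma}$, the signs $\sigma_j(t_j)$ are independent with means $\delta_j=\sqrt{\gamma_{ij}}\le\frac12$. The term $\ln(1+\delta_j\sigma_j(t_j))$ has absolute value at most $2\delta_j$, and its mean is
\[
\frac{1+\delta_j}2\ln(1+\delta_j)+\frac{1-\delta_j}2\ln(1-\delta_j)
=\sum_{k\ge1}\frac{\delta_j^{2k}}{2k(2k-1)}\le\frac{\gamma_{ij}}2+\gamma_{ij}^2 .
\]
So under this measure $\ln F_{i,\sigma}$ has mean at most $L/2+1$ and variance at most $4L$. The measure of $\{F_{i,\sigma}\le H\}$ is $\E f_{i,\sigma}$. By Chebyshev's inequality, for all $i$ and $\sigma$,
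\begin{equation}\label{eq:mass}
\E f_{i,\sigma}\ge1-\frac{4L}{(L^{2/3}-1)^2}=1-o(1).
\end{equation}

\textbf{Step 2 (few patterns suffice).} Fix profiles $\bt$ and $\bt'$, and let $S=\{j:t_j=t_j'\}$. For a uniformly random pattern, the $\sigma_j$ are independent and their values have mean zero. Moreover, $\E_\sigma[\sigma_j(t_j')\sigma_j(t_j)]$ is $1$ if $j\in S$, and $-1/(m-1)$ otherwise. Using $1+x\le e^x$ and $L/(m-1)\le1/L$,
\begin{equation}\label{eq:kernel}
\E_\sigma\big[f_{i,\sigma}(\bt')f_{i,-\sigma}(\bt)\big]\le\E_\sigma\big[F_{i,\sigma}(\bt')F_{i,-\sigma}(\bt)\big]
\le e^{1/L}\exp\Big(-\sum_{j\in S,\,j>i}\gamma_{ij}\Big).
\end{equation}

Let $M=\lceil L^9H^2\rceil$. For each $i$, draw $M$ patterns independently and uniformly. If $\sigma$ is the $k^{th}$ of them, write $f_{ik}=f_{i,\sigma}$ and $g_{ik}=f_{i,-\sigma}$. For fixed $(i,\bt,\bt')$, the $M$ variables $f_{ik}(\bt')g_{ik}(\bt)$ lie in $[0,H^2]$. Their mean is at most $2$, so their variance is at most $2H^2$. By Bernstein's inequality, their average exceeds its mean by more than $L^{-2}$ with probability at most
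\[
\exp\Big(-\frac{ML^{-4}}{5H^2}\Big)\le e^{-L^5/5}.
\]
There are $Nm^{2N}=\exp(O(L^4\ln L))$ triples $(i,\bt,\bt')$. For large $L$ we can therefore fix patterns for which no such excess occurs. Now sum over $i\in S$, and use \eqref{eq:kernel}, Lemma \ref{lem:weights} and $NL^{-2}=L^2$. This gives a number $\Gamma=(1+o(1))L^3/e$ such that
\begin{equation}\label{eq:Gamma}
\sum_{i:\,t_i=t_i'}\frac1M\sum_{k\in[M]}f_{ik}(\bt')g_{ik}(\bt)\le\Gamma\qquad\forall\bt,\bt'.
\end{equation}

\textbf{Step 3 (the instance).} Request $i$ concerns the coordinates $(i,k,a)$ with $k\in[M]$ and $a\in[m]$. Define
\[
w_{ika}(\bt)=\one\{t_i=a\}f_{ik}(\bt),\qquad
y_{ika}(\bt)=\one\{t_i=a\}\frac{g_{ik}(\bt)}{M\Gamma},
\]
and let the rewards be $r_{ika}(t_i)=\one\{t_i=a\}\,\E[g_{ik}]/(M\Gamma)$. Let
\[
P=\{\bx\ge0:\ \by(\bt)\cdot\bx\le1\ \ \forall\bt\}.
\]
By \eqref{eq:mass}, each coordinate has a positive coefficient in some constraint, so $P$ is a packing polytope. Since $g_{ik}$ depends only on the types after $i$, Lemma \ref{lem:dual} gives $\Zon\le1$. By \eqref{eq:Gamma}, $\bw(\bt')\in P$ for every $\bt'$. Using \eqref{eq:mass} again,
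\[
\Zoff\ge\sum_{i\in[N]}\sum_{k\in[M]}\frac{\E[f_{ik}]\,\E[g_{ik}]}{M\Gamma}\ge(1-o(1))\frac N\Gamma=(e-o(1))L .
\]
The dimension is $NMm=\exp((1+o(1))L)$. Given $n$, take the largest $L$ for which this is at most $n$, and add coordinates with zero reward. Then $L=(1-o(1))\ln n$.
\end{proof}

\subsection{Curved Feasible Sets}

Let $P$ be a static packing set with non-empty interior. Its anti-blocker is $P^*=\{\by\ge0:\by\cdot\bx\le1\ \forall\bx\in P\}$. For $\bx\ge0$, the separation argument in Theorem \ref{thm:tail} shows that
\[
\|\bx\|_P:=\min\{\lambda\ge0:\bx\in\lambda P\}=\max_{\by\in P^*}\by\cdot\bx .
\]
Fix $s\in(1,2]$ and let $s'=s/(s-1)$. Following the terminology of Banach lattices, call $P$ \textbf{$s$-convex} if $\{\bx^s:\bx\in P\}$ is convex, where the power is taken coordinatewise.

For an example, let $\|\cdot\|_P$ be built by nesting $\ell_p$ norms along a tree of any depth, with all exponents in $[s,s']$. Then $\bz\mapsto\|\bz^{1/s}\|_P^s$ is the nested norm with exponents $p/s\ge1$, so $P$ is $s$-convex. The anti-blocker is given by the conjugate exponents, so it is $s$-convex as well.

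We use one published result. Let $R_\rho f(\bt)=\E[f(\bt')\mid\bt]$, where $\bt'$ is a $\rho$-resampling of $\bt$. Corollary 1.11 of \citet{mos}, extended by continuity to $f\ge0$, states that on any finite product space
\begin{equation}\label{eq:mos}
\|R_\rho f\|_b\ge\|f\|_a\qquad\text{if }\ 0<b<a<1\ \text{ and }\ \rho\le\frac{1-a}{1-b}.
\end{equation}

\begin{thrm}\label{thm:curved}
If $P$ and $P^*$ are both $s$-convex, then $\Zon\ge\Zoff/(17s')$ in every dimension. For each $s\in(1,2]$, there is such an instance with scalar requests and $0<\Zon\le16\,\Zoff/s'$.
\end{thrm}
\begin{proof}
Let $\bw$ be the prophet's allocation. Choose $\by(\bt)\in P^*$ with $\by(\bt)\cdot\bW(\bt)=\|\bW(\bt)\|_P$, and define $Y_c$ as in Theorem \ref{thm:tail}. Put
\[
\tilde w_c=(R_{1/2}\,w_c^s)^{1/s},\qquad\tilde y_c=(R_{1/2}\,y_c^s)^{1/s}.
\]
By $s$-convexity, $\tilde{\bw}(\bt)\in P$ and $\tilde{\by}(\bt)\in P^*$ for all $\bt$.

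Fix $i$, $c\in C_i$ and $t_i$, and let $f=w_c(t_i,\cdot)$. A $\frac12$-resampling retains $t_i$ with probability at least $\frac12$. So $\tilde w_c(t_i,\cdot)^s\ge\frac12R_{1/2}f^s$, where the operator now acts on the other types. Apply \eqref{eq:mos} with $a=1/s$ and $b=1/s^2$, for which $\frac{1-a}{1-b}=\frac{s}{s+1}\ge\frac12$. We obtain
\[
\|\tilde w_c(t_i,\cdot)\|_{1/s}=\big\|\tilde w_c(t_i,\cdot)^s\big\|_{1/s^2}^{1/s}
\ge\Big(\frac12\|f^s\|_{1/s}\Big)^{1/s}\ge\frac12W_c(t_i).
\]
In the same way, $\|\tilde y_c(t_i,\cdot)\|_{1/s}\ge\frac12Y_c(t_i)$.

Now let $\bt'$ be a $\rho$-resampling of $\bt$ with $\rho=1/s'$, so that $1-\rho=1/s$. Keep only the terms of the retained requests, and use Lemma \ref{lem:rh} as in \eqref{eq:afterrh}. This gives
\[
1\ge\E[\tilde{\bw}(\bt')\cdot\tilde{\by}(\bt)]\ge\frac\rho4\sum_{c\in[n]}\E[W_cY_c]=\frac1{4s'}\,\E\|\bW(\bt)\|_P .
\]
By Markov's inequality, Lemma \ref{lem:scale} applies with $\lambda=8s'$ and $\beta=\frac12$. The factor is $1/(16s'+2)\ge1/(17s')$.

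For the second statement, take the rewards of Theorem \ref{thm:scalar} with $D=\lfloor s'\rfloor$. Define $P$ by replacing each sum in \eqref{eq:nu} with an $\ell_s$ norm and each maximum with an $\ell_{s'}$ norm. Then $P$ and $P^*$ are $s$-convex. The first replacement lowers a value by a factor of at most $2^{1/s'}$, and the second raises it by at most that factor. Hence $\frac12P_D\subseteq P\subseteq2P_D$. Theorem \ref{thm:scalar} now gives $\Zon\le2$ and $\Zoff\ge\frac12(1+D/4)\ge s'/8$.
\end{proof}

\section{Concluding Remarks}

Scaling the prophet's interim allocation is asymptotically optimal among all on-line policies for general packing problems with divisible resources. With multi-dimensional requests, the worst-case ratio $\Zoff/\Zon$ is $(e+o(1))\ln n$. With scalar requests we have determined its order but not its leading constant: the ratio lies between $\frac18\log_2n$ and $e\ln n+6$.

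Theorem \ref{thm:main} also has a reading for indivisible goods. If $P$ is the convex hull of a downward-closed family, the policy tells each arriving request its probability of being served, and one lottery held at the end honors all these promises. The loss is $O(\log n)$. If each request must learn its outcome on arrival, the loss can be $\Omega(\log^2n/\log\log n)$ \citep{zhang}. Postponing the lottery can therefore be worth a factor $\Omega(\log n/\log\log n)$.

\end{document}
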